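# The Topological Cost of Equivariant Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-preserving GANs use invariant discriminators and equivariant generators. The first restriction is known to be lossless, and we determine what the second one costs. For an invariant target on a compact connected manifold, the best $L$-Lipschitz equivariant generator with Gaussian noise has error of order exactly $L^{-\kappa}$, however large the latent dimension. The integer $\kappa$ is an equivariant homotopy invariant of the support. Unconstrained generators reach error zero at finite $L$. For Gibbs measures at inverse temperature $\beta$, we find the exact exponential growth rate of the least Lipschitz constant, with and without equivariance. The equivariant constant can be exponentially large in a landscape that has no energy barrier. We also characterize the compactly supported auxiliary noise sources that permit exact generation. For connected groups, a source works for every target precisely when it contains a symmetrization layer.

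## 1 Introduction

Generative models for molecules, lattice fields and medical images are often built to respect a symmetry group $\Sigma$. Birrell et al. (2022) gave this practice a theoretical basis for GANs. They proved that broad classes of divergences between invariant distributions are unchanged when only invariant discriminators are allowed. They also proved that an equivariant generator fed with invariant noise produces an invariant distribution. They obtained such noise either from a Gaussian on which $\Sigma$ acts linearly, or from a *symmetrization layer*, which applies a Haar-random group element.

The discriminator theorem says that nothing is lost. The generator theorem leaves open which invariant distributions are lost, and whether the choice of noise matters. The same question arises for equivariant flows and diffusion samplers, which are also equivariant functions of a Gaussian vector.

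Consider the uniform distribution on a circle, with quarter-turn symmetry. Wrapping one Gaussian variable around the circle gives an exact Lipschitz generator. An equivariant generator, however, sends the origin to the center of the circle. One might hope to make this defect negligible by using a latent space of high dimension. We show that the best error at Lipschitz constant $L$ remains of order $L^{-2}$.

In general, we prove three results.

1. **Exact generation.** A compactly supported invariant noise source, supplemented by Gaussians, can generate the target exactly if and only if its support maps continuously and equivariantly to the support of the target.
2. **Sharp rates.** With Gaussian noise alone the optimal error is $\asymp L^{-\kappa}$, in Wasserstein distance, total variation, KL divergence and Lipschitz $(f,\Gamma)$-divergences. We also find the rate when only the $p$-th moment of the Jacobian is bounded. It has a phase transition at $p=\kappa$.
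3. **An Arrhenius law.** The least Lipschitz constant that generates $e^{-\beta U}$ is $e^{\beta h+o(\beta)}$ without equivariance and $e^{\beta\max\{h,\ell_\Sigma\}+o(\beta)}$ with it. Here $h$ is the classical energy barrier and $\ell_\Sigma$ is an equivariant min-max level.

The lower bounds hold for every architecture and every amount of training data. For finite groups they cover all latent representations. For groups of positive dimension they cover all representations of bounded frequency, in any dimension.

Section 2 reviews earlier work and Section 3 sets up the tools. Section 4 proves the first two results and Section 5 proves the third. Examples are computed in Section 6.

## 2 Related Work

Existing expressivity results for equivariant generators are largely positive. Equivariant flows (Köhler et al., 2020) can approximate smooth invariant densities on a closed manifold from a prior on that manifold (Katsman et al., 2021). Extending Bloem-Reddy and Teh (2020), Lawrence et al. (2025) show that Gaussian noise with an almost surely free action suffices when the generator need only be measurable. The statistical guarantees of Chen et al. (2023) use a symmetrization layer. Siegel et al. (2026) give rates for approximating a given equivariant function. On the negative side, Smidt et al. (2021) observe that equivariant maps cannot lower the symmetry of an input, and Dym et al. (2024) rule out continuous canonicalization for several actions. These obstructions are qualitative and do not bound the affected probability mass.

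The closest quantitative results are those of Tanielian et al. (2020) and Salmona et al. (2022). They use Gaussian isoperimetry to bound the error of Lipschitz generators on disconnected or multimodal targets. Salmona et al. also prove an exponential lower bound for a mixture of two Gaussians, which corresponds to our barrier $h$. Cornish et al. (2020) treat obstructions caused by invertibility. None of these concerns equivariance. For a sphere with the antipodal action, our Lipschitz lower bound also follows from the odd-map form of Gromov's waist inequality (Gromov, 2003; Akopyan and Karasev, 2018). We know of no earlier matching bounds for general groups and supports, or of an equivariant Arrhenius law.

Several of our tools are classical. Retraction onto a skeleton comes from Federer and Fleming (1960). Testing a map on generic skeleta comes from the theory of Sobolev maps (White, 1988; Hang and Lin, 2003), and the case $p=\kappa$ parallels the logarithmic energy of Ginzburg–Landau vortices (Bethuel et al., 1994). We use the heat-flow transport of Kim and Milman (2012), with estimates in the style of Fathi et al. (2024). The barrier $h$ is that of Holley et al. (1989).

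## 3 Background and Motivation

### 3.1 Targets and generators

Let $\Sigma$ be a compact Lie group, possibly finite, acting orthogonally on $X=\mathbb R^d$. The action need not be faithful. Let $M\subset X$ be a compact, connected, invariant smooth submanifold of dimension $n\ge1$, with or without boundary. A *regular target* is an invariant probability measure $Q$ with a positive Lipschitz density with respect to the volume of $M$.

Write $d_M$ for the distance to $M$. Fix $\delta\in(0,1]$ such that the nearest-point projection $\Pi$ onto $M$ is defined and Lipschitz on $\{d_M\le3\delta\}$. This projection is equivariant.

A *latent space* is a finite-dimensional orthogonal representation $Z$ of $\Sigma$. Its standard Gaussian measure is $P_Z$, and $N,N',N_i$ denote independent standard Gaussians. The *bandwidth* of $Z$ is the largest operator norm on $Z$ of an element of a fixed unit ball in the Lie algebra of $\Sigma$. It is zero for finite groups, and the bandwidth of a direct sum is the largest bandwidth of a summand.

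We allow all latent spaces of bandwidth at most $\Lambda$, where $\Lambda\ge\Lambda_0(\Sigma,M)$ is arbitrary but fixed. The threshold $\Lambda_0$ only ensures that the representations in Lemmas 3.4 and 3.5 are allowed. The dimension of $Z$ is unrestricted.

A *generator* is a Lipschitz map $g:Z\to X$, and $P_g=g_*P_Z$. Let $\|Dg\|_p$ be the $L^p(P_Z)$ norm of the operator norm of its Jacobian, so that $\|Dg\|_\infty=\operatorname{Lip}(g)$. Constants $c,C>0$ in lower bounds never depend on $Z$ or $g$. We use the cutoff
$$\chi(t)=\min\{1,(t-1)_+\}.$$

### 3.2 Divergences

We consider any divergence $D$ with the following two properties.

- **(D1)** $D(Q\|P)\ge c\,P(d_M>\delta)$ for every probability measure $P$.
- **(D2)** $D(Q\|(1-t)Q+tP')\le Ct$ for $0\le t\le\frac12$ and every probability measure $P'$ on a fixed centered ball containing $M$.

These are immediate for total variation and the Wasserstein-1 distance. Appendix A verifies them for KL, the $\alpha$-divergences and their Lipschitz $(f,\Gamma)$ versions.

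### 3.3 The index of a group action

A *test bundle* is a principal $\Sigma$-bundle $E\to B$ over a finite simplicial complex, with $\Sigma$ acting on the left. We write $E^{(k)}$ for the part over the $k$-skeleton of $B$. For finite $\Sigma$, a test bundle is a finite complex with a free action.

**Definition 3.1.** The *index* $\kappa_\Sigma(Y)$ of a nonempty $\Sigma$-space $Y$ is the least value of $\dim B$ among test bundles that admit no continuous equivariant map $E\to Y$. It is $\infty$ if there is no such bundle.

For $\Sigma=C_2$, the number $\kappa-1$ is the coindex of Borsuk–Ulam theory. An equivariant map $Y\to Y'$ gives $\kappa(Y)\le\kappa(Y')$. If $Y$ is $(k-1)$-connected, extension over one simplex at a time gives $\kappa(Y)\ge k+1$. In particular $\kappa_\Sigma(M)\ge2$.

**Lemma 3.2.** *Let $S$ be a compact invariant subset of an orthogonal representation. Every continuous equivariant map $S\to M$ is a uniform limit of Lipschitz equivariant maps into $M$, each defined on a neighborhood of $S$.*

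*Proof.* Approximate by a polynomial map $\phi$, replace it by the Haar average of $\sigma^{-1}\phi(\sigma\,\cdot)$, and compose with $\Pi$. ∎

### 3.4 Three equivariant constructions

The following lemmas are proved in Appendix B. The first corrects a density error inside the latent space.

**Lemma 3.3.** *Let $F:Z\to[1/A,A]$ be $L$-Lipschitz with $\mathbb EF(N)=1$. There is a map $T^F:Z\to Z$ with $T^F_*P_Z=FP_Z$ and*
$$\operatorname{Lip}(T^F)\le C_A(2+L)^{C_A\|F-1\|_\infty}.$$
*It satisfies $T^{F\circ O^{-1}}=OT^FO^{-1}$ for orthogonal $O$. For two such functions, $\|T^F-T^{F'}\|_\infty\le C_{A,L}\|F-F'\|_\infty$. The constants do not depend on $\dim Z$.*

The second blurs a point of $M$ at scale $\eta$.

**Lemma 3.4.** *There is a latent space $Z_1$ and, for all small $\eta>0$, an equivariant $C$-Lipschitz map $\Psi_\eta:M\times Z_1\to M$ such that $\Psi_\eta(x,N)$ has a density $K_\eta(x,\cdot)$. This density is positive on the diagonal, vanishes for $|x-y|>C\eta$, and satisfies*
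$$K_\eta\le C\eta^{-n},\qquad \operatorname{Lip}(K_\eta)\le C\eta^{-n-1},\qquad \sup_y\Big|\int_MK_\eta(x,y)\,dx-1\Big|\le C\eta.$$

The third sends most Gaussian vectors into a low skeleton of a test bundle. Fix a faithful orthogonal representation $\mathbb R^{d_0}$. For $m>d_0$, let $\Sigma$ act on $Z_0=\mathbb R^{d_0\times m}$ by left multiplication. Let $\rho(z)$ be the least singular value of $z$, which is invariant and 1-Lipschitz. Where $\rho>0$, set $\pi(z)=(zz^\top)^{-1/2}z$. This is an equivariant map into $E_m=\{x:xx^\top=I\}$.

**Lemma 3.5.** *The space $E_m$ can be made a test bundle so that the following hold, with constants depending on $m$.*

*(a) $\|D\pi\|\le C/\rho$, the variables $\pi(N)$ and $\rho(N)$ are independent, and $\mathbb P[\rho(N)<t]\le Ct^{m-d_0}$.*

*(b) For $k\ge1$ there are invariant Lipschitz functions $w_k:E_m\to[0,1]$ with $\mathbb P[w_k(\pi N)<t]\le Ct^k$.*

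*(c) There is a map $R:E_m\times(0,1]\to E_m$, equivariant in $x$ and locally $C/t$-Lipschitz at $(x,t)$, such that $R(x,t)\in E_m^{(k-1)}$ if and only if $t\le w_k(x)$.*

## 4 Theory

### 4.1 Exact generation theorem

We first show that any equivariantly chosen point of $M$ can be turned into an exact sample of the target.

**Lemma 4.1.** *For every regular target $Q$ there are a latent space $Z_2$ and a Lipschitz equivariant map $\Phi:M\times Z_2\to M$ with $\Phi(x,N)\sim Q$ for every $x\in M$.*

*Proof.* Fix $\eta$ in Lemma 3.4 and iterate $\Psi_\eta$ with independent noise. Since $M$ is compact and connected, some iterate $\Psi:M\times Z_1^J\to M$ has a Lipschitz density $K(x,y)$ that is positive on all of $M\times M$. With $q$ the density of $Q$, put
$$F_x(z)=\frac{q(\Psi(x,z))}{K(x,\Psi(x,z))}.$$
This function is bounded above and below, is jointly Lipschitz, has mean one in $z$, and satisfies $F_{\sigma x}=F_x\circ\sigma^{-1}$. By Lemma 3.3, $\Phi(x,z)=\Psi(x,T^{F_x}z)$ is Lipschitz and equivariant. The density of $\Phi(x,N)$ is $(q/K)K=q$. ∎

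**Theorem 4.2.** *Let $Q$ be a regular target on $M$. Let $\nu$ be an invariant probability measure with compact support $S$ in an orthogonal representation $W$. The following are equivalent.*

1. *For some latent space $Z$, a Lipschitz equivariant map $g:W\oplus Z\to X$ pushes $\nu\otimes P_Z$ to $Q$.*
2. *There is a continuous equivariant map $S\to M$.*

*Proof.* Under (1), the closed set $g^{-1}(M)$ has full measure, so it contains $S\times Z$. Then $g(\cdot,0)$ gives (2).

Under (2), Lemma 3.2 gives a Lipschitz equivariant map $\phi$ from a neighborhood of $S$ to $M$. Take an invariant Lipschitz cutoff $\psi$, equal to 1 on $S$ and compactly supported in that neighborhood. Then $g(w,z)=\psi(w)\Phi(\phi(w),z)$ gives (1). ∎

**Remark 4.3.** Theorem 4.2 has the following consequences.

1. Unconstrained Gaussian generators are exact for every regular target. Take $\Sigma$ trivial.
2. Equivariant Gaussian generators are exact if and only if $M$ contains a fixed point. Take $S=\{0\}$.
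3. A symmetrization layer applied to $(w_0,N)$, where $w_0$ has trivial stabilizer, always permits exact generation. Here $S\cong\Sigma$.
4. For connected nontrivial $\Sigma$, the source $\nu$ works for every $M$ if and only if there is a continuous equivariant map $S\to\Sigma$. For necessity take $M=\Sigma$, and for sufficiency compose with an orbit map. Such a map extracts a Haar-random group element from the noise. In this sense the symmetrization layer is necessary.

### 4.2 Dimension-free obstruction theorem

All our topological lower bounds come from placing a test bundle at random in the latent space.

**Theorem 4.4.** *Let $E\to B$ be a test bundle. For every latent space $Z$ there is a random continuous equivariant map $G:E\to Z$ such that*
$$\mathbb P\big[G(E^{(k)})\cap A\ne\emptyset\big]\le C\,r^{-k}\,P_Z\big(\operatorname{dist}(\cdot,A)<r\big)$$
*for all closed invariant $A\subset Z$, all $k\ge0$ and all $0<r\le1$. The constant depends only on the bundle and on $\Lambda$.*

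*Proof.* Embed $B$ linearly in a Euclidean space, extend the bundle over a neighborhood that retracts onto $B$, and give it a smooth structure. Choose finitely many local trivializations, written as smooth equivariant maps $\sigma_i:E|_{O_i}\to\Sigma$. Choose smooth functions $t_i$ supported in $O_i$ with $\sum t_i^2=1$ near $B$, and regard them as invariant functions on $E$. Define
$$G(x)=\sum_it_i(x)\,\sigma_i(x)N_i .$$
This map is equivariant, and $G(x)\sim P_Z$ for each $x$.

Let $\psi=(1-\operatorname{dist}(\cdot,A)/r)_+$ and $a=P_Z(\psi>0)$. The function $\psi$ is invariant, and $|\nabla\psi|\le r^{-1}1_{\psi>0}$ almost everywhere. Fix a simplex $\Delta$ of dimension $j\le k$. Using a smooth section over $\Delta$, regard $G$ and $u=\psi\circ G$ as functions on $\Delta$. By invariance, $G$ meets $A$ over $\Delta$ if and only if $\max_\Delta u=1$. For $j=0$ this has probability at most $a$.

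For $j\ge1$, let $\partial$ be a coordinate derivative on $\Delta$ and put $\xi_i=(\partial\sigma_i)\sigma_i^{-1}$, an element of the Lie algebra. Then
$$\partial G=\sum_i(\partial t_i+t_i\xi_i)\sigma_iN_i,\qquad \mathbb E[\partial G\,G^\top]=\xi:=\sum_it_i^2\xi_i,$$
where we used $\sum t_i\partial t_i=0$. The Gaussian vector $\partial G-\xi G$ is therefore independent of $G$. Its covariance is at most that of $\partial G$, hence at most $C(1+\Lambda)^2I$.

Invariance gives $\langle\nabla\psi(z),\xi z\rangle=0$ wherever $\psi$ is differentiable. By Rademacher's and Fubini's theorems, almost surely and almost everywhere on $\Delta$,
$$\partial u=\langle\nabla\psi(G),\,\partial G-\xi G\rangle .$$
Conditionally on the value of $G$ at the given point, this is a scalar centered Gaussian of variance at most $C|\nabla\psi(G)|^2$. With $p=\dim B+1$ we obtain $\mathbb E|\nabla u|^p\le Cr^{-p}a$. Also $\mathbb Eu^p\le a$.

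Apply Morrey's inequality on the copy of $\Delta$ contracted by the factor $r$ toward a maximum point of $u$. It gives
$$\max_\Delta u^p\le Cr^{-j}\int_\Delta\big(u^p+r^p|\nabla u|^p\big).$$
The right side has expectation at most $Cr^{-k}a$. Summing over simplices completes the proof. ∎

**Corollary 4.5.** *Let $Y\subset X$ be any open invariant set with $\kappa=\kappa_\Sigma(Y)<\infty$. For $0<t\le L$, every equivariant $L$-Lipschitz generator satisfies*
$$P_g\big(\operatorname{dist}(\cdot,X\setminus Y)<t\big)\ge c\,(t/L)^\kappa .$$

*Proof.* Take a test bundle with $\dim B=\kappa$ and no equivariant map to $Y$. Every realization of $G$ meets $A=g^{-1}(X\setminus Y)$, since otherwise $g\circ G$ would be such a map. Apply Theorem 4.4 with $r=t/L$. ∎

### 4.3 Approximation rate theorem

For a regular target $Q$ and $1\le p\le\infty$, define
$$\operatorname{err}_p(L)=\inf\big\{D(Q\|P_g):\ Z\text{ a latent space},\ g:Z\to X\text{ an equivariant generator},\ \|Dg\|_p\le L\big\}.$$

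**Theorem 4.6.** *Let $D$ satisfy (D1) and (D2), and let $\kappa=\kappa_\Sigma(M)$. If $\kappa<\infty$, then for all sufficiently large $L$:*

*(a) $\operatorname{err}_\infty(L)\asymp L^{-\kappa}$;*

*(b) $\operatorname{err}_p(L)\asymp L^{-\kappa p/(p-\kappa)}$ for $\kappa<p<\infty$;*

*(c) $\log\big(1/\operatorname{err}_\kappa(L)\big)\asymp L^\kappa$;*

*(d) $\operatorname{err}_p(L)=0$ for $1\le p<\kappa$.*

*If $\kappa=\infty$, then (d) holds for every finite $p$, and $\operatorname{err}_\infty(L)=O(L^{-k})$ for every $k$.*

*Proof.* **Upper bounds.** Fix an integer $1\le k\le\kappa$ and take $m=d_0+k+1$ in Lemma 3.5. By Definition 3.1 and Lemma 3.2 there is a Lipschitz equivariant map $\phi:E_m^{(k-1)}\to M$. On $Z_0$ define
$$r(z)=\min\{1,\rho(z)\}\,w_k(\pi z),$$
with $r=0$ where $\rho=0$. This function is invariant and Lipschitz. By independence,
$$\mathbb P[r(N)<t]\le Ct^k\,\mathbb E\min\{1,\rho(N)\}^{-k}\le Ct^k. \tag{1}$$

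On $\{r>0\}$, the map $g_0(z)=\phi\big(R(\pi z,w_k(\pi z))\big)$ is well defined and equivariant, with local Lipschitz constant at most $C/r$. For small $\varepsilon$, define on $Z_0\oplus Z_2$
$$g(z,z')=\chi(r(z)/\varepsilon)\,\Phi(g_0(z),z'),$$
with $g=0$ where $r\le\varepsilon$. This is an equivariant generator with $\|Dg\|\le Cr^{-1}1_{r>\varepsilon}$ almost everywhere.

Conditionally on any $z$ with $r(z)\ge2\varepsilon$, the output has law $Q$. So (1) and (D2) give $D(Q\|P_g)\le C\varepsilon^k$. Moreover,
$$\|Dg\|_\infty\le C/\varepsilon,\qquad \|Dg\|_p^p\le C+C\int_1^{1/\varepsilon}t^{p-1-k}\,dt .$$
Taking $k=\kappa$ and solving for $\varepsilon$ gives the upper bounds on the error in (a)–(c). If $p<k$, the integral stays bounded as $\varepsilon\to0$, which gives (d). When $\kappa=\infty$, every $k$ is available.

**Lower bound for $p=\infty$.** The set $Y=\{d_M<3\delta\}$ contains $M$ and retracts equivariantly onto it, so it has index $\kappa$. By Corollary 4.5, every equivariant $L$-Lipschitz generator with $L\ge1$ satisfies
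$$P_g(d_M>2\delta)\ge cL^{-\kappa}. \tag{2}$$
Now apply (D1).

**Lower bounds for $\kappa\le p<\infty$.** Suppose $\|Dg\|_p\le L$. By (D1) it suffices to bound $\varepsilon=P_g(d_M>\delta)$ from below. Projection onto a centered ball containing $M$ increases neither $\varepsilon$ nor $\|Dg\|_p$, so we may assume $|g|\le C$.

For $0<\theta\le1$, put $g_\theta(z)=\mathbb E\,g(z\cos\theta+N'\sin\theta)$. This map is equivariant, and Gaussian integration by parts shows that it is $C/\theta$-Lipschitz.

The periodic process $u(\theta)=g(N\cos\theta+N'\sin\theta)$ is stationary. Since $Dg$ has rank at most $d$, we have $\mathbb E|u'(\theta)|^p=\mathbb E|Dg(N)N'|^p\le CL^p$. Define
$$\mathcal H=\mathbb E\Big[\sup_{0<\theta\le1}\frac1\theta\int_0^\theta|u'|\ \Big|\ N\Big].$$
As $p\ge2$, the Hardy–Littlewood maximal inequality on the circle, stationarity and Jensen's inequality give $\mathbb E\mathcal H^p\le CL^p$.

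By construction, $|g_\theta(N)-g(N)|\le\theta\mathcal H$. Hence $d_M(g_\theta(N))>2\delta$ forces either $d_M(g(N))>\delta$ or $\mathcal H>\delta/\theta$. Applying (2) to $g_\theta$ with $\theta=\delta/t$ yields
$$\mathbb P[\mathcal H>t]\ge ct^{-\kappa}-\varepsilon\qquad(t\ge1).$$
Either $\varepsilon$ exceeds a fixed constant, or integration gives
$$CL^p\ge\int_1^{c\varepsilon^{-1/\kappa}}t^{p-1-\kappa}\,dt .$$
Thus $\varepsilon\ge cL^{-\kappa p/(p-\kappa)}$ when $p>\kappa$, and $\varepsilon\ge ce^{-CL^\kappa}$ when $p=\kappa$. ∎

## 5 An Arrhenius Law for Equivariant Generators

A Gibbs measure has full support, so it usually admits an exact equivariant generator. The obstruction then appears in the size of the Lipschitz constant.

In this section $M$ contains a fixed point, as a centered ball does. Let $U:M\to\mathbb R$ be invariant and Lipschitz with $\min U=0$. Let $Q_\beta$ have density $q_\beta\propto e^{-\beta U}$. For $\beta\ge1$,
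$$ce^{-\beta U}\le q_\beta\le C\beta^ne^{-\beta U}. \tag{3}$$
For $s\in(0,\infty]$, let $L_\beta^\Sigma(s)$ be the infimum of those $L\ge1$ for which some equivariant $L$-Lipschitz generator with values in $M$ satisfies $\mathrm{TV}(P_g,Q_\beta)\le e^{-\beta s}$. The case $s=\infty$ is exact generation. For convex $M$, requiring values in $M$ is no restriction, since one can project.

**Definition 5.1.** Let $H(x,y)$ be the infimum of $\max U$ over paths in $M$ from $x$ to $y$. The *energy barrier* is
$$h(U)=\sup_{x,y}\{H(x,y)-U(x)-U(y)\}.$$
Call $\ell\ge0$ *admissible* if, for every $a>0$ and every test bundle $E$, there is a continuous equivariant map $\phi:E\to M$, equivariantly homotopic to a constant, with
$$U\circ\phi\le k\ell+a\quad\text{on }E^{(k)},\qquad k=0,1,2,\dots \tag{4}$$
The *symmetry barrier* $\ell_\Sigma(U)$ is the infimum of the admissible numbers.

The number $\max U$ is admissible: start from a constant map and, near each vertex, deform it along a path to a minimizer. For the trivial group, $\ell_\Sigma=0$.

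**Theorem 5.2.** *For every $s\in(0,\infty]$, with $V=\min\{U,s\}$,*
$$\lim_{\beta\to\infty}\frac1\beta\log L_\beta^\Sigma(s)=\max\{h(V),\ell_\Sigma(V)\}.$$
*In particular, the limit for unconstrained generators is $h(V)$.*

*Proof of the lower bound.* Let $\ell\ge0$. Suppose that along a sequence $\beta\to\infty$ there are equivariant generators $g$ of the required accuracy with $\operatorname{Lip}(g)\le e^{\beta\ell}$. By (3) and $V\le s$,
$$P_g(V\ge u)\le C\beta^ne^{-\beta u}\qquad(u\ge0). \tag{5}$$

Fix a test bundle and $a>0$. Apply Theorem 4.4 to $A_k=\{V\circ g\ge k\ell+a\}$ with $r=ce^{-\beta\ell}$. For $c$ small, the $r$-neighborhood of $A_k$ lies in $\{V\circ g\ge k\ell+a/2\}$. By (5), $G(E^{(k)})$ meets $A_k$ with probability at most $C\beta^ne^{-\beta a/2}$.

For large $\beta$, some realization therefore avoids these events for all $k\le\dim B$. Then $\phi=g\circ G$ satisfies (4) for $V$, and $g(tG)$, $0\le t\le1$, is an equivariant homotopy to a constant. Hence $\ell\ge\ell_\Sigma(V)$.

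Next take $x,y$ and levels $u,u'$ with $V(x)+V(y)<u<u'<H(x,y)$, where $H$ is computed for $V$. If there are none, then $h(V)=0$ and we are done. Let $\psi=\min\{1,(u'-V)/(u'-u)\}$ on the component of $\{V<u'\}$ containing $x$, and let $\psi=0$ elsewhere. This function is Lipschitz, equals 1 near $x$ and 0 near $y$, and is locally constant on $\{V<u\}$. The Gaussian $L^1$ Poincaré inequality and (5) give
$$\mathbb E|\psi(g(N))-\psi(g(N'))|\le\sqrt{\pi/2}\;\mathbb E|\nabla(\psi\circ g)(N)|\le C\beta^ne^{\beta(\ell-u)}.$$
Since $V(x),V(y)<s$, the balls of radius $1/\beta$ about $x$ and $y$ show that the left side is at least $c\beta^{-2n}e^{-\beta(V(x)+V(y))}$. Thus $\ell\ge u-V(x)-V(y)$, and taking the supremum gives $\ell\ge h(V)$. ∎

*Proof of the upper bound.* It suffices to treat $s=\infty$. Indeed, for $s<s'<\infty$, the Gibbs measure of $\min\{U,s'\}$ is within $C\beta^ne^{-\beta s'}$ of $Q_\beta$ in total variation. Its two barriers exceed those of $\min\{U,s\}$ by at most $s'-s$, and we can let $s'\downarrow s$.

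Write $h=h(U)$. Fix $\ell>\max\{h,\ell_\Sigma(U)\}$ and $a>0$, and set
$$\varepsilon=e^{-\beta(\ell+4a)},\qquad\lambda=e^{-\beta a}.$$
Constants may depend on $\ell$ and $a$, but not on $\beta$, which is large.

**Step 1: breaking the symmetry.** Choose $m$ in Lemma 3.5 with $a(m-d_0)\ge\ell+4a+\max U$. Then
$$\mathbb P[\rho<4\lambda]\le C\varepsilon e^{-\beta\max U}. \tag{6}$$
A map on $E_m$ together with an equivariant homotopy to a constant is an equivariant map on the cone $\{tx:0\le t\le1,\ x\in E_m\}$. Admissibility and Lemma 3.2 thus give a Lipschitz equivariant map $\phi$ from this cone to $M$ that satisfies (4). Define
$$g_0(z)=\phi\big(\chi(\rho/\lambda)\,R(\pi z,\varepsilon)\big),\qquad \tau_0(z)=\chi\big(\rho/(2\lambda)\big)\,\chi\big(w_1(\pi z)/\varepsilon\big),$$
with values $\phi(0)$ and $0$ where $\rho\le\lambda$. Both are $C/(\lambda\varepsilon)$-Lipschitz, and $\mathbb P[\tau_0<1]\le C\varepsilon$.

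Where $\tau_0>0$, the point $R(\pi z,\varepsilon)$ lies over a vertex $v(z)$, which is locally constant and invariant. Fix a point $e_v$ over each vertex, and write $R(\pi z,\varepsilon)=\sigma(z)e_{v(z)}$ and $y_v=\phi(e_v)$. On $\{\tau_0>0\}$ the map $\sigma$ is equivariant and locally $C/(\lambda\varepsilon)$-Lipschitz, and
$$g_0(z)=\sigma(z)y_{v(z)},\qquad U(y_v)\le a.$$

**Step 2: choosing a destination.** Let $x_1,\dots,x_J$ be a maximal $\beta^{-3}$-separated subset of $M$, and let $p_j$ be the $Q_\beta$-masses of the cells of a Voronoi partition. Then $J\le C\beta^{3n}$ and $e^{-C\beta}\le p_j\le Ce^{-\beta U(x_j)}$.

We use the Gumbel-max trick on $\mathbb R^J$, with the trivial action. Let $\Theta$ be the increasing map that takes the standard normal law to the standard Gumbel law. It satisfies $\Theta'(t)\le C(1+t_+)$. Put
$$Y_j(\zeta)=\log p_j+\Theta(\min\{\zeta_j,\beta\}),\qquad \tau_j=\min\Big\{1,\ \varepsilon^{-1}\big(Y_j-\max_{i\ne j}Y_i\big)_+\Big\}.$$
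These functions $\tau_j$ are $C\beta/\varepsilon$-Lipschitz, and at most one is positive at any point.

Without the truncation at $\beta$, index $j$ would win by a margin above $t\ge0$ with probability $p_j/(p_j+(1-p_j)e^t)$. The truncation acts with probability at most $Je^{-\beta^2/2}=o(\varepsilon\min_jp_j)$. Since $\tau_0$ and $\tau_j$ are independent, we have, uniformly in $j$,
$$\mathbb P[\tau_0\tau_j=1]=(1+O(\varepsilon))p_j,\qquad\mathbb P[0<\tau_0\tau_j<1]\le C\varepsilon p_j. \tag{7}$$
In particular, all the products $\tau_0\tau_j$ vanish with probability at most $C\varepsilon$.

**Step 3: moving to the destination.** There are $C$-Lipschitz paths $\omega_{vj}:[0,1]\to M$ from $y_v$ to $x_j$ along which $U\le U(x_j)+h+3a$. To make $C$ independent of $\beta$, use the definition of $h$ to join each $y_v$ to the points of one fixed fine net, and finish with a short path. Define
$$g_1(z,\zeta)=\begin{cases}\sigma(z)\,\omega_{v(z)j}\big(\tau_0(z)\tau_j(\zeta)\big)&\text{if }\tau_0(z)\tau_j(\zeta)>0\text{ for some }j,\\ g_0(z)&\text{otherwise.}\end{cases}$$
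On the open set where $\tau_0\tau_j>0$, the difference $g_1-g_0$ is locally $C\beta/(\lambda\varepsilon)$-Lipschitz and has norm at most $C\tau_0\tau_j$. It vanishes outside these sets. So $g_1$ is an equivariant $C\beta/(\lambda\varepsilon)$-Lipschitz map into $M$.

Write its law as $\mu+\mu'$, where $\mu$ comes from the events $\{\tau_0\tau_j=1\}$. These events are invariant, so conditionally on the $j$-th one the output is a Haar-random translate of $x_j$. We claim that
$$\int e^{\beta U}d\mu'\le C\beta^{3n}e^{-a\beta}. \tag{8}$$
There are three kinds of contribution.

- Each event $\{0<\tau_0\tau_j<1\}$ contributes at most $C\varepsilon p_je^{\beta(U(x_j)+h+3a)}\le Ce^{-a\beta}$, by (7).
- The event $\{\rho<2\lambda\}$ contributes at most $C\varepsilon$, by (6).
- Otherwise all the products vanish and $g_1=\phi(R(\pi z,\varepsilon))$. Let $k$ be least with $R(\pi z,\varepsilon)\in E_m^{(k)}$. This case has probability at most $C\varepsilon^{\max\{k,1\}}$, by Lemma 3.5 for $k\ge1$ and by (7) for $k=0$. By (4) it contributes at most $C\varepsilon^{\max\{k,1\}}e^{\beta(k\ell+a)}\le Ce^{-a\beta}$.

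Summing proves (8).

**Step 4: making the law exact.** Put $\eta=\beta^{-2}$ and $g_2(z,\zeta,z')=\Psi_\eta(g_1(z,\zeta),z')$. The law of $g_2$ has the invariant density
$$\tilde q(y)=\int K_\eta(x,y)\,(\mu+\mu')(dx).$$
On balls of radius $C\eta$, the density $q_\beta$ varies by a factor $1+O(1/\beta)$. By (3) and (8), the contribution of $\mu'$ is at most $C\beta^{5n}e^{-a\beta}q_\beta(y)$. For the main term, Lemma 3.4 gives
$$\sum_jp_jK_\eta(x_j,y)=\int K_\eta(x,y)\,Q_\beta(dx)+O\big(\eta^{-n-1}\beta^{-3}\eta^nq_\beta(y)\big)=\big(1+O(1/\beta)\big)q_\beta(y).$$
Average over $\Sigma$, using $K_\eta(\sigma x,y)=K_\eta(x,\sigma^{-1}y)$, and apply (7). We obtain $\tilde q/q_\beta=1+O(1/\beta)$ uniformly on $M$.

The function $F=(q_\beta/\tilde q)\circ g_2$ is invariant and has mean one. It satisfies $\|F-1\|_\infty\le C/\beta$ and $\operatorname{Lip}(F)\le e^{C\beta}$. By Lemma 3.3, $T^F$ is equivariant and
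$$\operatorname{Lip}(T^F)\le C(2+e^{C\beta})^{C/\beta}\le C.$$
The equivariant generator $g_2\circ T^F$ has law exactly $Q_\beta$, and its Lipschitz constant is at most $C\beta e^{\beta(\ell+5a)}$. Let $a\downarrow0$ and $\ell\downarrow\max\{h,\ell_\Sigma(U)\}$. ∎

**Remark 5.3.** A symmetrization layer removes the symmetry barrier. Given an unconstrained generator $g$, consider $(A,z)\mapsto\Pi_1(A)g(z)$, where $\Pi_1$ is the Euclidean projection of $\mathbb R^{d\times d}$ onto the unit ball of the operator norm. Let $\Sigma$ act by left multiplication on $A$ and trivially on $z$. This map is equivariant, with Lipschitz constant at most $\operatorname{Lip}(g)+\sup|g|$. With the layer applied to $(I,N)$, it outputs $\sigma g(N)$. The resulting exponent is therefore at most $h(V)$.

## 6 Examples

### 6.1 Computing the index

**Spheres and annuli.** Dold's theorem (1983) states that, for a nontrivial finite group, no $n$-connected space maps equivariantly to a free complex of dimension at most $n$. Suppose a subgroup of $\Sigma$ of prime order has no fixed point on $M$. Apply the theorem to the join of $n+2$ copies of that subgroup, and induce the bundle up to $\Sigma$. This gives $\kappa\le n+1$, with equality when $M$ is a sphere.

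An annulus in the plane has the index of its core circle. For $C_4$, $C_8$, $D_4$ or $SO(2)$, the optimal error on it is therefore $\asymp L^{-2}$.

**Molecules.** Suppose $SO(3)$ acts on $M$ and there is an equivariant map $M\to SO(3)$. This holds for conformations in which three labelled atoms are never collinear. A test bundle then maps to $M$ exactly when it is trivial. There is a nontrivial $SO(3)$-bundle over $S^2$, so $\kappa=2$.

Now let $SU(2)$ act on the same $M$ through its double covering of $SO(3)$. All $SU(2)$-bundles over complexes of dimension at most 3 are trivial. An equivariant map from the Hopf bundle $S^7\to S^4$ to $SO(3)$ would lift to $SU(2)$ and trivialize that bundle. Hence $\kappa=4$. Allowing half-integer spin in the noise thus improves the optimal error from $L^{-2}$ to $L^{-4}$ for the same target.

**Infinite index without a fixed point.** This example uses an idea of Conner and Floyd (1959). Let a generator of $C_6$ act on $S^3\subset\mathbb C^2$ by $(z,w)\mapsto(-z,e^{2\pi i/3}w)$. The normalized map $(z^3,w^4)$ is equivariant and has degree 12. Modifying it near a free orbit changes the degree by any multiple of 6, so there is an equivariant self-map of degree zero. Composing with it allows a map on any skeleton to be extended to the next. Thus $\kappa=\infty$. No Gaussian equivariant generator is exact, yet the error decays faster than every power of $L$.

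### 6.2 Computing the barriers

Here $M$ is the centered ball of radius 2, so the homotopy condition in Definition 5.1 is automatic.

**A landscape with no energy barrier.** Let $U=(1-|x|^2)^2$ with $d\ge2$, and suppose $\kappa=\kappa_\Sigma(S^{d-1})$ is finite. Radial descent shows that $h(V)=0$. Every $E^{(\kappa-1)}$ maps to the unit sphere, and the map extends equivariantly to a map from $E$ into the unit ball. For a suitable bundle with $\dim B=\kappa$, every equivariant map hits the origin. Hence $\ell_\Sigma(V)=\min\{s,1\}/\kappa$. For $C_4$ on the plane, exact generation requires Lipschitz constant
$$e^{\beta/2+o(\beta)}\ \text{ with equivariance},\qquad e^{o(\beta)}\ \text{ without it}.$$

**A ring of modes.** Let $\Sigma=C_j$ with $j\ge3$, and let $U$ be half the squared distance to the $j$-th roots of unity. Then $h=\frac12\sin^2(\pi/j)$. The origin has energy $\frac12$ and the circle has index 2, so $\ell_\Sigma\ge\frac14$. Conversely, send vertices to the modes, edges into the boundary of their convex hull, and everything else into the hull. This shows $\ell_\Sigma\le\max\{h,\frac14\}$.

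The equivariant exponent for exact generation is therefore $\max\{h,\frac14\}$. Equivariance leaves the exponent unchanged for three or four modes, and raises it for five or more. For eight modes it rises from about $0.073$ to $0.25$.

### 6.3 Discussion

The two noise sources of Birrell et al. (2022) both guarantee an invariant output, but they differ in expressive power. Gaussian noise incurs the costs in Theorems 4.6 and 5.2, and a symmetrization layer avoids those caused by symmetry.

Our results measure cost by derivatives of the generator, and do not address parameter counts or training. The constants depend on the target, and the latent dimension used in Theorem 5.2 grows polynomially in $\beta$. We leave open whether the bandwidth restriction can be removed for groups of positive dimension, and what the exact rate is when $\kappa=\infty$ and there is no fixed point.

## Appendix A. More details on the divergences

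Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex with $f(1)=0$, and put $f^*(y)=\sup_{x\ge0}\{xy-f(x)\}$. Let $\Gamma$ be a class of bounded measurable functions that contains the bounded 1-Lipschitz ones. Then
$$D_f^\Gamma(Q\|P)=\sup_{\gamma\in\Gamma,\ b\in\mathbb R}\big\{\mathbb E_Q[\gamma+b]-\mathbb E_P[f^*(\gamma+b)]\big\}.$$
The largest choice of $\Gamma$ gives the ordinary $f$-divergence.

For (D1), take $b\in\partial f(1)$ and $\gamma=-\min\{d_M,\delta\}$. The function $f^*$ is nondecreasing, $f^*(b)=b$, and strict convexity gives $f^*(b-\delta)<b$. Hence
$$D_f^\Gamma(Q\|P)\ge\big(b-f^*(b-\delta)\big)\,P(d_M>\delta).$$

For (D2), use $f^*(y)\ge y/(1-t)-f(1/(1-t))$ under $Q$, and $f^*\ge-f(0)$ under $P'$. The divergence is then at most $(1-t)f(1/(1-t))+tf(0)=O(t)$.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.3

Put $F_t(z)=\mathbb EF(e^{-t}z+\sqrt{1-e^{-2t}}N)$, $\theta_t=(e^{2t}-1)^{-1/2}$ and $\omega=\|F-1\|_\infty\le A$. Gaussian integration by parts gives the dimension-free bounds
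$$|\nabla F_t|\le\min\{\omega\theta_t,L\},\qquad\|\nabla^2F_t\|\le\min\{2\omega\theta_t^2,L\theta_t\}.$$
The field $v_t=-\nabla\log F_t$ therefore satisfies $|v_t|\le C_A\theta_t$, which is integrable on $(0,\infty)$. It also satisfies $\operatorname{Lip}(v_t)\le C_A\min\{\omega\theta_t^2,L\theta_t\}$. Splitting the integral at $t=(2+L)^{-2}$ gives
$$\int_0^\infty\operatorname{Lip}(v_t)\,dt\le C_A\big(1+\omega\log(2+L)\big).$$

The flow of $v_t$ thus extends to $t=\infty$ as a bi-Lipschitz homeomorphism. The measures $F_tP_Z$ solve the continuity equation for $v_t$, so this homeomorphism carries $FP_Z$ to $P_Z$. Let $T^F$ be its inverse. Grönwall's inequality gives the Lipschitz bound, and the construction commutes with orthogonal maps.

Finally, the fields for $F$ and $F'$ differ by at most $C_A\theta_t\|F-F'\|_\infty$. A second application of Grönwall's inequality gives the stability bound. ∎

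### B.2 Proof of Lemma 3.4

First suppose $\partial M=\emptyset$. Let $Z_1=X$, let $b(z)=z/\sqrt{1+|z|^2}$, and let $\Pi_x$ be the orthogonal projection onto $T_xM$. The map
$$\Psi_\eta(x,z)=\exp_x\big(\eta\,\Pi_xb(z)\big)$$
is equivariant and Lipschitz, uniformly for small $\eta$.

The vector $\Pi_xb(N)$ has a smooth radial density $\vartheta(|\cdot|)$ that does not depend on $x$, is positive at 0, and is supported in the unit ball. With $d(x,y)$ the geodesic distance,
$$K_\eta(x,y)=\eta^{-n}\,\vartheta\big(d(x,y)/\eta\big)\,\mathcal J(x,y).$$
Here the Jacobian factor $\mathcal J$ is smooth near the diagonal and equals 1 on it. This gives the pointwise bounds. It also gives $K_\eta(x,y)=(1+O(\eta))K_\eta(y,x)$, and integrating in $x$ gives the last bound.

If $\partial M\ne\emptyset$, form the double $\hat M$ using an invariant collar. It is a closed manifold with a smooth action of $\Sigma\times\{1,\iota\}$, where $\iota$ exchanges the two copies. By the Mostow–Palais theorem it embeds equivariantly in an orthogonal representation $Z_1$. Apply the construction above to $\hat M$ with the induced metric, and compose with the Lipschitz folding map $\hat M\to M$.

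Let $w$ be the smooth positive density of the new volume on $M$ with respect to the old one. The resulting kernel is
$$K_\eta(x,y)=w(y)\big(\hat K_\eta(x,y)+\hat K_\eta(\iota x,y)\big).$$
All the properties carry over, because $w(y)/w(x)=1+O(\eta)$ on its support. ∎

### B.3 Proof of Lemma 3.5

(a) Write $z=S\pi(z)$ with $S=(zz^\top)^{1/2}$. The matrix absolute value $z\mapsto S$ is Lipschitz in the Frobenius norm (the Araki–Yamagami inequality). So $d\pi=S^{-1}(dz-dS\,\pi)$ gives $\|D\pi\|\le C/\rho$.

By right $O(m)$-invariance, $\pi(N)$ is uniform on $E_m$ and independent of $NN^\top$. If $\rho(N)<t$, then some row of $N$ lies within $\sqrt{d_0}\,t$ of the span of the others. Each such distance is the norm of a standard Gaussian in dimension $m-d_0+1$, which gives the tail bound.

(b) The action on $E_m$ is free, so $B=E_m/\Sigma$ is a closed manifold. The image of $\pi(N)$ in $B$ has a smooth density. Take a fine smooth triangulation of $B$. Let $b_v$ be its barycentric coordinates, and let $b_{(1)}\ge b_{(2)}\ge\cdots$ be their decreasing rearrangement, padded with zeros. These functions are Lipschitz, and $b_{(1)}\ge1/(\dim B+1)$. Define
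$$w_k=1-b_{(k+1)}/b_{(1)}.$$
For $t\le1$, the inequality $w_k<t$ forces $k+1$ coordinates of a top-dimensional simplex to lie within $t$ of one another. This confines $k$ independent affine functions to intervals of length $2t$, so it has probability at most $Ct^k$.

(c) Let $x\in E_m$ lie over $b\in B$. Let $b'$ be the point of the same simplex whose coordinates are proportional to
$$\big(b_v-(1-t)b_{(1)}\big)_+.$$
These weights sum to at least $t\,b_{(1)}$, so $b'$ is locally $C/t$-Lipschitz in $(x,t)$. At most $k$ of them are positive if and only if $t\le w_k(x)$.

Let $R(x,t)$ be the point of the fiber over $b'$ that is nearest to $x$. For a sufficiently fine triangulation, this point is unique and depends smoothly on $(x,b')$, with bounded derivatives. It is equivariant because $\Sigma$ acts by isometries and preserves each fiber. ∎
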